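\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Sdim}{\mathfrak{s}_{\emptyset}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\ind}{\hspace{\algorithmicindent}}

\title{Exploration and Noise Are Additive in Self-Directed Apple Tasting}
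\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-directed apple tasting, a learner labels a pool of $n$ points in an order of its choice and is shown a label only after predicting $1$. \citet{devale2026} showed that a class with finite $\emptyset$-centered star number $s$ can be learned with $O(s\log n)$ mistakes in the realizable setting, while its agnostic regret is of order $\sqrt n$. We determine the regret at every noise level in between. Suppose the class has VC dimension $d$ and its best concept makes at most $k$ mistakes. For every such class and all $n\ge\max\{s^2,k\}$, the minimax regret is $\widetilde\Theta(s+\sqrt{dk})$. Up to logarithms, this is the cost of apple tasting without noise plus the cost of noise with full information. The upper bound holds with high probability, against a fully adaptive adversary, and without knowledge of $k$. Additivity fails for deterministic learners, whose regret on large pools is $\widetilde\Theta(s(k+1))$. It also fails, by a polynomial factor, in the classical model where the adversary presents the points.
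\end{abstract}

\section{Introduction}
Suppose you are sorting a harvest, and the only way to find out whether an apple is good is to eat it. If some rule separates the good apples from the bad ones perfectly, one bad bite can justify throwing away a whole crate. If the best rule has exceptions, that bite may have been one of them. You will never learn this from the apples you threw away, so you must keep tasting from crates that you believe are bad. How much does this cost?

Two difficulties meet here. The first is \emph{exploration}. Under the apple-tasting feedback of \citet{helmbold2000}, information has to be bought with predictions of $1$. \citet{devale2026} introduced the self-directed version of this model, in which the learner sees a pool of $n$ points and decides the order. They showed that, without noise, the optimal number of mistakes on large pools lies between $s/2$ and $O(s\log n)$, where $s$ is the $\emptyset$-centered star number of the class. The second difficulty is \emph{noise}. If every label is revealed and the best concept makes at most $k$ mistakes, the optimal regret is $\widetilde\Theta(d+\sqrt{dk})$, where $d\le s$ is the VC dimension.

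When both difficulties are present, the known guarantee is $\widetilde O(\sqrt{dn})$ \citep{devale2026}. It is the same for one wrong label as for $n/2$ of them, and it does not involve $s$. One might expect any better bound to multiply the two costs. The learner has $s$ places to watch, the noise could be hidden in any of them, and a statistical test that is valid for the whole class usually costs a factor of $d$.

We show that the costs add. Our main contributions are as follows.
\begin{itemize}
\item We give a learner that, with high probability, makes at most
\[
k+O\bigl(\sqrt{dk\log n}+s\log^8 n\bigr)
\]
mistakes. It is not told $k$, and the adversary may choose each label after seeing all earlier predictions.
\item The regret of this learner is optimal up to logarithmic factors for \emph{every} class with finite $s$, once $n\ge\max\{s^2,k\}$. We obtain the minimax regret of every concept class at every noise level, up to logarithms: it is $\widetilde\Theta(s+\sqrt{dk})$, $\widetilde\Theta_{\cH}(\sqrt n)$, or $\Theta(n)$.
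\end{itemize}
We also show that additivity depends on both of the learner's resources.
\begin{itemize}
\item Without randomization the costs multiply: the optimal regret on large pools is $\widetilde\Theta(s(k+1))$.
\item Without self-direction they need not add either. We construct classes on which online apple tasting with noise has regret $\Omega(a^7)$, for a large parameter $a$. The regret falls to $\widetilde O(a^6)$ if we remove the noise, or reveal all labels, or let the learner direct itself.
\end{itemize}

\section{Literature Review}
\textbf{Apple Tasting:} \citet{helmbold2000} studied the online model in the realizable setting. \citet{raman2024} classified its realizable rates and proved an agnostic regret bound of order $\sqrt{n\log n}$ for classes of finite Littlestone dimension. \citet{chase2025} classified online mistake bounds when the best concept errs at most $k$ times. Their easiest classes have mistake bound $\Theta_{\cH}(k)$, with a class-dependent factor in front of $k$. In our bound that factor is $1$. The closest work to ours is \citet{devale2026}, whose two settings are the endpoints $k=0$ and $k=n$ of our problem.

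\textbf{Self-Directed Learning:} The full-information model is due to \citet{goldman1994}. Its realizable mistake bound was studied by \citet{bendavid1995} and \citet{devulapalli2024}. Our learner uses only part of the freedom this model gives. It looks at the pool and commits to an order before the game starts, as in the best-order model of \citet{bendavid1997}.

\textbf{Small-Loss Bounds:} With full information, exponential weights over $N$ experts has regret $O(\sqrt{k\log N}+\log N)$ \citep{littlestone1994,cesabianchi2006}. \citet{filmus2025} found the sharp analogue for Littlestone classes. Bounds that scale with $k$ are also known for contextual bandits \citep{allenzhu2018}, where the learner always sees its own loss, and for competing with a fixed action under graph feedback \citep{zhang2026}. No such bound holds for general experts under apple tasting, because $\Omega(\sqrt n)$ mistakes can be forced at $k=0$.

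\textbf{The Star Number:} The star number was introduced for active learning by \citet{hanneke2015}, and its centered version by \citet{hanneke2024}. The agnostic upper bound of \citet{hanneke2015} multiplies the star number by a noise term. \citet{hanneke2025} removed such factors from the leading term of the query complexity. That result is similar in spirit to ours. It concerns independent samples from one distribution, whereas our labels can change in response to the learner.

\textbf{Sparsification:} \citet{brakensiek2025} proved that the sizes of all members of a set system can be estimated to within a constant factor from a weighted sample of size nearly linear in its \emph{non-redundancy}. This parameter is the VC dimension of the union closure, and it differs from $s$ by at most one. Their proof uses the entropy method that \citet{gilmer2022} and \citet{sawin2023} developed for the union-closed sets conjecture; see also \citet{lovett2026}. The realizable $O(s\log n)$ bound of \citet{devale2026} rests on Gilmer's theorem as well. Lemmas~\ref{lem:atom} and~\ref{lem:decomp} below are versions of the entropy bound and the decomposition theorem of Brakensiek and Guruswami. We include short proofs of the forms we need.

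\textbf{Other tools:} The subroutine of Section~\ref{sec:hedge} is exponential weights with importance weighting, as in \citet{raman2024}, together with the optimistic bias of \citet{auer2002}.

\section{Formal Setup and Definitions}
Throughout, $\cH\subseteq\{0,1\}^{\cX}$ is a class with at least two concepts. A \emph{pool} $S$ is a finite multiset of points of $\cX$. We regard its copies as distinct elements, which may receive different labels.

\subsection{Self-directed apple tasting with a noise budget}
The learner is given $\cH$ and $S$. The following round is repeated until $S$ is used up.
\begin{enumerate}
\item The learner selects an unused $x\in S$.
\item The adversary fixes a hidden label $y_x\in\{0,1\}$. It may use the whole history, including the learner's earlier predictions and coin tosses.
\item The learner tosses fresh coins and predicts $\hat y_x\in\{0,1\}$. If $\hat y_x=1$, we say that it \emph{eats} $x$, and it sees $y_x$.
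\end{enumerate}
This adversary is at least as strong as that of \citet{devale2026}. All of our lower bounds use adversaries that fix the labels in advance.

Let $M$ be the number of mistakes of the learner, let $k(h)$ be the number of mistakes of a concept $h$, and let $k^*=\min_{h\in\cH}k(h)$. Writing $r_x=2y_x-1$ for the \emph{gain} from eating $x$, we have
\begin{equation}\label{eq:regret}
M-k(h)=\sum_{x\in S}\bigl(h(x)-\hat y_x\bigr)r_x .
\end{equation}

\subsection{Definitions}
\begin{definition}
An adversary is \emph{$k$-bounded} if $k^*\le k$ in every play. The minimax regret is
\[
R(\cH,n,k)=\sup_{|S|\le n}\ \inf_{\mathsf{Lrn}}\ \sup_{k\text{-bounded }\mathsf{Adv}}\ \E[M-k^*].
\]
We write $R_{\det}(\cH,n,k)$ when the infimum ranges over deterministic learners.
\end{definition}

\begin{definition}[VC dimension and $\emptyset$-centered star number]
$\VC(\cH)$ is the supremum of the sizes of finite sets on which $\cH$ realizes every labeling. A \emph{star} is a set $\{x_1,\dots,x_m\}$ with concepts $h_0,\dots,h_m$ such that $h_j(x_i)=1$ exactly when $i=j$. We call $h_0$ the \emph{center} and $h_1,\dots,h_m$ the \emph{witnesses}. $\Sdim(\cH)$ is the supremum of the sizes of stars.
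\end{definition}

We abbreviate $d=\VC(\cH)$ and $s=\Sdim(\cH)$. A shattered set is a star, so $1\le d\le s$. Once a pool of size $n$ is fixed, we restrict $\cH$ to it and identify subsets of $S$ with their indicator functions. The \emph{trace} of $h$ on $A\subseteq S$ is $h\cap A$.

\begin{definition}[Union closure]
$\cU$ is the family of all unions of concepts on $S$, including the empty union.
\end{definition}

We set
\[
L=(s+1)\ln(n+1),\qquad \Lambda=\ln|\cH|+3\ln n .
\]
By Sauer's lemma, $\Lambda=O(d\log n)$. Constants in $O,\Omega,\Theta$ are universal unless they carry the subscript $\cH$. A tilde hides powers of $\log n$.

\subsection{Two standard facts}
The first fact appears, in equivalent forms, in \citet{brakensiek2025} and \citet{devale2026}.

\begin{lemma}\label{lem:closure}
We have $\ln|\cH|\le\ln|\cU|\le L$. Moreover, every union of traces on a set $A$ is the union of at most $s+1$ of those traces.
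\end{lemma}
\begin{proof}
Suppose $h_1,\dots,h_m$ and $x_1,\dots,x_m$ satisfy $x_i\in h_j$ exactly when $i=j$. Then $x_1,\dots,x_{m-1}$ is a star with center $h_m$, so $m\le s+1$. A set of $m$ points shattered by $\cU$ gives such a configuration. Hence $\VC(\cU)\le s+1$, and Sauer's lemma gives the first claim. A minimal family of $m$ traces with a given union also gives such a configuration, because each member has a point that the others lack.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_m\le1$ be adapted to a filtration, and let $\E_t$ denote conditional expectation just before $X_t$ is revealed. For $\lambda>0$, with probability at least $1-e^{-\lambda}$,
\[
\sum_tX_t\le\sum_t\E_t[X_t+X_t^2]+\lambda .
\]
If all $X_t$ lie in $[0,1]$, then each of the following also holds with probability at least $1-e^{-\lambda}$:
\[
\sum_tX_t\le2\sum_t\E_tX_t+\lambda,\qquad \sum_t\E_tX_t\le2\sum_tX_t+4\lambda .
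\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $x\le1$, the variable $\exp\sum_t(X_t-\E_t[X_t+X_t^2])$ has mean at most $1$. Apply Markov's inequality. For the last two bounds, apply the first to $X_t$ and to $-X_t/2$.
\end{proof}

When we apply this lemma to the learner's coins, we condition on the current label as well as on the past. This is allowed because the label is fixed before the coins are tossed.

\section{Additivity in the agnostic setting}
The following theorem gives the regret of every class at every noise level.

\begin{theorem}\label{thm:rates}
Let $n\ge2$ and $0\le k\le n$. Every concept class $\cH$ falls into one of three cases.
\begin{itemize}
\item If $d=\infty$, then $R(\cH,n,k)=\Theta(n)$.
\item If $d<\infty$ and $s=\infty$, then $R(\cH,n,k)=\widetilde\Theta_{\cH}(\sqrt n)$.
\item If $s<\infty$, then for $n\ge s^2$,
\[
\tfrac16\bigl(s+\sqrt{dk}\bigr)\ \le\ R(\cH,n,k)\ \le\ O\bigl(s\log^8n+\sqrt{dk\log n}\bigr).
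\]
\end{itemize}
\end{theorem}

The first two cases are essentially due to \citet{devale2026}. The new part is the upper bound in the third case, which we prove in a stronger form.

\begin{theorem}\label{thm:main}
Let $s<\infty$ and let $S$ be a pool of size $n\ge2$. There is a learner such that, against every adversary, with probability at least $1-1/n$,
\[
M\le k^*+O\bigl(\sqrt{dk^*\log n}+s\log^8n\bigr).
\]
The learner needs no information about $k^*$. Its order is drawn before the game and may be shown to the adversary.
\end{theorem}

The bound is trivial if $s>n$ or if $n$ is below a universal constant, so we exclude these cases when proving it.

\subsection{Upper Bounds}
The learner has three parts. The first is an expert algorithm whose regret is about $\sqrt{\Lambda N_0}$, where $N_0$ is the number of points it rejects. On the whole pool, $N_0$ may be of order $n$. We therefore put a filter in front of it, which discards most of the bad apples.

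The filter must be nearly lossless. Within every concept, it may discard only $\widetilde O(s)$ more good apples than bad ones. Losing a constant multiple of $k^*$ would already be too much. The second part of the learner monitors the filter. It eats $\widetilde O(s)$ points of a batch and estimates, for all concepts at once, what fraction of the concept's points were good.

These estimates arrive only after the batch is over, and the adversary can treat the next batch differently. The third part handles this delay. It lets the rate at which a point is discarded grow only slowly, and it halves that rate when the estimates flag the point. As a result, the good apples lost in a concept are paid for by bad apples of the same concept that were discarded earlier.

\subsubsection{An expert algorithm that pays only for rejections}\label{sec:hedge}
Algorithm~\ref{alg:hedge} runs on those points that are \emph{passed} to it. For each one it issues a recommendation $z_x$, and it needs the label only if $z_x=1$.

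\begin{algorithm}[H]
\caption{\textsc{Hedge-and-Eat}$(\cH)$}\label{alg:hedge}
\begin{algorithmic}[1]
\State \textbf{for} phases $i=2,3,\dots$:
\State \ind $\eta\gets2^{-i}$, \ $W_i\gets0$, \ $w(h)\gets1$ for all $h\in\cH$
\State \ind \textbf{while} $W_i\le4^i\Lambda$:
\State \ind\ind Receive the next passed point $x$
\State \ind\ind $q\gets\sum_hw(h)h(x)/\sum_hw(h)$, \ $p\gets q+2\eta(1-q)$
\State \ind\ind Recommend $z_x\sim\Ber(p)$
\State \ind\ind $\tilde r\gets\bigl(z_xr_x+\eta(1-p)\bigr)/p$ \Comment{optimistic estimate of the gain}
\State \ind\ind $w(h)\gets w(h)e^{\eta h(x)\tilde r}$ for all $h$, \ $W_i\gets W_i+1-q$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:hedge}
Suppose that the label of $x$ and the decision to pass $x$ are fixed before $z_x$ is drawn. Let $N_0$ be the number of passed points with $z_x=0$. With probability at least $1-3/n^2$, every $h\in\cH$ satisfies
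\[
\sum_{x\text{ passed}}\bigl(h(x)-z_x\bigr)r_x\le O\bigl(\Lambda+\sqrt{\Lambda N_0}\bigr).
\]
\end{lemma}
\begin{proof}
Fix a phase $i$ and a concept $h$. Sums run over the phase, and we suppress $x$ from the notation. We have $\eta\le1/4$ and $p\ge\max\{q,2\eta\}$, so $|\eta\tilde r|\le1$.

The variables $\eta hr(1-z/p)$ are at most $1$, have conditional mean zero, and have conditional second moment $\eta^2h(1-p)/p$. By Lemma~\ref{lem:mart} with $\lambda=\Lambda$,
\[
\sum hr\le\sum h\tilde r+\Lambda/\eta .
\]
In each round the logarithm of the total weight grows by
\[
\ln\bigl(1-q+qe^{\eta\tilde r}\bigr)\le\eta q\tilde r+\eta^2q(1-q)\tilde r^2 .
\]
The total weight starts at $|\cH|$ and is always at least $w(h)$. Therefore
\[
\sum h\tilde r\le\sum q\tilde r+\eta\sum q(1-q)\tilde r^2+\Lambda/\eta .
\]
From the definitions of $p$ and $\tilde r$,
\[
q\tilde r-zr\le2\eta\,\frac{z(1-q)}p+\eta(1-q),\qquad q(1-q)\tilde r^2\le2\,\frac{z(1-q)}p+\frac{1-q}2 .
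\]
Put $V=\sum z(1-q)/p$. Lemma~\ref{lem:mart} gives $\eta V\le2\eta W_i+\Lambda$. Since $W_i\le4^i\Lambda+1$, we obtain
\[
\sum(h-z)r\le2\Lambda/\eta+4\eta V+2\eta W_i=O(2^i\Lambda).
\]

Let $i^*$ be the last phase and let $W=\sum_iW_i$. Either $i^*=2$ or $W\ge4^{i^*-1}\Lambda$. Summing over the phases thus gives the bound $O(\Lambda+\sqrt{\Lambda W})$. In every round $1-q\le2(1-p)$, so one more use of Lemma~\ref{lem:mart} gives $W\le4N_0+8\Lambda$. We used that lemma at most $n(|\cH|+1)+1$ times, each with failure probability $e^{-\Lambda}=1/(|\cH|n^3)$.
\end{proof}

\subsubsection{Monitoring every concept with few probes}
A union bound over all of $\cH$ would multiply the number of probes by $d$. Following \citet{brakensiek2025}, we avoid this by showing that where the concepts are spread thinly, they have few traces. The next proof is Gilmer's argument with conditional variances in place of conditional entropies.

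\begin{lemma}\label{lem:atom}
Let $A\subseteq S$ and $\theta>0$. Let $h$ be a random trace on $A$ with $\Pr[x\in h]\le\theta$ for all $x\in A$. Then $h$ takes some value with probability at least $\frac12(n+1)^{-32\theta L}$.
\end{lemma}
\begin{proof}
There are at most $e^L$ traces, so we may assume $\theta\le1/4$. Order $A$, and let $p_x$ be the conditional probability that $x\in h$ given the values of $h$ before $x$. Put $\alpha_x=\E p_x$ and $v_x=\E[p_x(1-p_x)]$. Then $v_x\le\alpha_x\le\theta$.

Let $u$ be the union of $m=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$ independent copies of $h$. Given the values of all copies before $x$, the probability $Q_x$ that $x\notin u$ is a product of $m$ independent copies of $1-p_x$. Hence
\[
\E[Q_x(1-Q_x)]=(1-\alpha_x)^m-(1-\alpha_x-v_x)^m\ge mv_x(1-2\theta)^{m-1}\ge mv_x/2 .
\]
A bit with mean $Q$ has entropy at least $2Q(1-Q)$, in nats. By the chain rule, and because conditioning does not increase entropy, $u$ has entropy at least $m\sum_xv_x$. By Lemma~\ref{lem:closure}, it has entropy at most $L$. Thus $\sum_xv_x\le8\theta L$.

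Now guess the bits of $h$ in order, always choosing the more likely value given the earlier bits. The expected number of wrong guesses is $\sum_x\E\min\{p_x,1-p_x\}\le16\theta L$. With probability at least $1/2$ there are at most $32\theta L$ of them. The positions of the wrong guesses determine $h$, so this event contains at most $(n+1)^{32\theta L}$ traces.
\end{proof}

\begin{lemma}\label{lem:decomp}
Let $A\subseteq S$, $D\ge L$ and $0<\theta\le1$. Let $\cF_D$ be the family of traces on $A$ of size at most $D$. There is a set $I\subseteq A$ with $|I|\le4D/\theta$ such that $\cF_D$ has at most $5D(n+1)^{32\theta L}$ traces on $A\setminus I$.
\end{lemma}
\begin{proof}
Start with $I=\emptyset$ and with every member of $\cF_D$ alive. Give a live set $h$ the weight $2^{|h\setminus I|}$. The total weight starts at no more than $e^L2^D\le e^{2D}$, and it is at least $1$ while any set is alive. Let $N=2(n+1)^{32\theta L}$, and repeat the following until no set is alive.
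\begin{itemize}
\item If some point of $A\setminus I$ lies in more than a $\theta$ fraction of the weight, add it to $I$. The total weight is multiplied by at most $1-\theta/2$.
\item Otherwise, Lemma~\ref{lem:atom} gives a trace on $A\setminus I$ that carries at least a $1/N$ fraction of the weight. Record it and kill all sets with this trace. The total weight is multiplied by at most $1-1/N$.
\end{itemize}
The first step occurs at most $4D/\theta$ times and the second at most $2DN+1$ times. Every trace of $\cF_D$ on the final set $A\setminus I$ is a restriction of a recorded trace.
\end{proof}

For a set $A$, let $y(A)=\sum_{x\in A}y_x$ be its number of good apples.

\begin{lemma}\label{lem:probe}
For every $A\subseteq S$ there are probabilities $(\pi_x)_{x\in A}$ with $\sum_x\pi_x=O(s\log^5n)$ and the following property. Suppose the labels are chosen adaptively, and a fresh coin $\xi_x\sim\Ber(\pi_x)$ is tossed after each $y_x$ is fixed. Define $\widehat Y(h)=\sum_{x\in h\cap A}\xi_xy_x/\pi_x$. With probability at least $1-n^{-4}$,
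\begin{equation}\label{eq:accurate}
\bigl|\widehat Y(h)-y(h\cap A)\bigr|\le\tfrac1{20}|h\cap A|+L\qquad\text{for all }h\in\cH .
\end{equation}
\end{lemma}
\begin{proof}
Let $\varepsilon=1/80$ and $j_0=\lceil\log_2(s+1)\rceil$. Let $D$ range over $L,2L,4L,\dots$, up to the first value that is at least $n$.

\emph{The layers.} Fix $D$. Put $I_0=\emptyset$. For $1\le j\le j_0$, let $I_j$ be given by Lemma~\ref{lem:decomp} with $\theta=2^{-j}$. Let $I_{j_0+1}$ be the union of $\cF_D$, which has size at most $(s+1)D$ by Lemma~\ref{lem:closure}. Define
\[
P_j=I_{j+1}\setminus(I_0\cup\dots\cup I_j),\qquad0\le j\le j_0 .
\]
These layers are disjoint, they cover every member of $\cF_D$, and $|P_j|\le8\cdot2^jD$. Let $N_j$ be the number of traces of $\cF_D$ on $P_j$. We have $N_0\le e^L$, and Lemma~\ref{lem:decomp} bounds the other $N_j$. Since $2^{-j}L\ge1/2$, there is a universal constant $C$ such that
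\[
N_j\le n^{-5}e^{\lambda_j},\qquad\text{where }\lambda_j=C2^{-j}L\ln n .
\]

\emph{The probabilities.} Give the layer $P_j$ the rate $\rho_j=(j_0+1)\lambda_j/(\varepsilon^2D)$. Let $\pi_x$ be the sum of the rates of all layers containing $x$, over all $D$, truncated at $1$. This is positive whenever $x$ lies in some concept. Each layer contributes at most $|P_j|\rho_j=O(L\log^2n)$ to $\sum_x\pi_x$, and there are $O(\log^2n)$ layers.

\emph{The error.} Fix a trace $\tau$ of $\cF_D$ on $P_j$. For $x\in\tau$, either $\pi_x=1$ or $\pi_x\ge\rho_j$. So the variables $\pm\varepsilon\rho_jy_x(\xi_x/\pi_x-1)$ are at most $1$, have conditional mean zero, and have conditional second moment at most $\varepsilon^2\rho_j$. By Lemma~\ref{lem:mart}, except with probability $2e^{-\lambda_j}$,
\[
\Bigl|\sum_{x\in\tau}y_x(\xi_x/\pi_x-1)\Bigr|\le\varepsilon|\tau|+\frac{\lambda_j}{\varepsilon\rho_j}=\varepsilon|\tau|+\frac{\varepsilon D}{j_0+1}.
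\]
With probability at least $1-n^{-4}$, this holds for all $D$, $j$ and $\tau$. Given $h$, take the least $D\ge|h\cap A|$, so that $D\le2|h\cap A|+L$. Summing over its layers bounds the error by $2\varepsilon D$, which gives \eqref{eq:accurate}.
\end{proof}

We turn these estimates into a set of flagged points. Call $h$ \emph{promising} for $A$ if $\widehat Y(h)\ge0.3|h\cap A|+L$. The procedure $\textsc{Cover}(A)$ starts with $u=\emptyset$. While some promising $h$ has $|h\cap A\cap u|<|h\cap A|/8$, it replaces $u$ by $u\cup h$. It then returns $u$. Whole concepts are added, so $u$ belongs to $\cU$ and may contain points outside $A$.

\begin{lemma}\label{lem:cover}
If \eqref{eq:accurate} holds, then the set $u$ returned by \textnormal{\textsc{Cover}}$(A)$ satisfies $|u\cap A|\le8y(A)$, and
\[
y(h\cap A)\le0.35|h\cap A|+8|h\cap A\cap u|+2L\qquad\text{for all }h\in\cH .
\]
\end{lemma}
\begin{proof}
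A promising concept has $y(h\cap A)\ge|h\cap A|/4$. When it is added, it therefore brings at least $|h\cap A|/8$ new good apples of $A$ into $u$. This gives the first claim. At termination, a promising concept has $y(h\cap A)\le|h\cap A|\le8|h\cap A\cap u|$. Any other concept has $y(h\cap A)\le0.35|h\cap A|+2L$.
\end{proof}

\subsubsection{Discarding slowly}
Set
\[
K=2000,\qquad T=K\lceil\log_2n\rceil,\qquad\gamma=1/(2T).
\]
Let $J=O(\log^2n)$ be the least integer with $(1+\gamma)^{J-1}\ge n$. Choose numbers with $\beta_{\ell+1}=(1+\gamma)\beta_\ell$ and $\beta_1+\dots+\beta_J=1$. Then $\beta_1\le1/n$. The pool will be processed in $J$ batches, of which the $\ell$th holds about a $\beta_\ell$ fraction of the points.

Every point of $S$, used or not, carries a counter $\psi_\ell(x)\in\{0,\dots,T\}$, starting from $\psi_1(x)=T$. If $x$ belongs to batch $\ell$, it is discarded with probability
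\[
g_\ell(x)=2^{-\psi_\ell(x)/K}.
\]
After batch $\ell$, the learner has a concept $c_\ell\in\cH$ and sets $u_{\ell,0},\dots,u_{\ell,T}\in\cU$. They define the flagged set and the new counters:
\begin{equation}\label{eq:update}
\begin{aligned}
F_\ell&=c_\ell\cup\{x\in S:x\in u_{\ell,\psi_\ell(x)}\},\\
\psi_{\ell+1}(x)&=\begin{cases}\min\{T,\psi_\ell(x)+K\}&\text{if }x\in F_\ell,\\ \max\{0,\psi_\ell(x)-1\}&\text{if }x\notin F_\ell.\end{cases}
\end{aligned}
\end{equation}
The next lemma says that a point is seldom discarded while it is being flagged, and that each flag has only a bounded effect on its counter.

\begin{lemma}\label{lem:counter}
For every point $x$ and every sequence of flagged sets, with sums over $1\le\ell\le J$,
\begin{align}
\sum\beta_\ell\,g_\ell(x)F_\ell(x)&\le\frac1{640}\sum\beta_\ell\,g_\ell(x)+\frac6n,\label{eq:c1}\\
\sum\beta_\ell\,\one[\psi_\ell(x)>0]&\le4(K+1)\sum\beta_\ell\,F_\ell(x)+\frac{2T}n.\label{eq:c2}
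\end{align}
\end{lemma}
\begin{proof}
We suppress $x$. A flag halves $g_\ell$, unless the counter reaches $T$, in which case $g_{\ell+1}\le1/n$. Without a flag, $g_{\ell+1}\le2^{1/K}g_\ell$. In all cases $g_{\ell+1}\le2^{1/K}g_\ell-\frac12g_\ell F_\ell+\frac1n$. Since $(1+\gamma)2^{1/K}\le1+\frac1{1280}$,
\[
\beta_{\ell+1}g_{\ell+1}-\beta_\ell g_\ell\le\tfrac1{1280}\beta_\ell g_\ell-\tfrac12\beta_\ell g_\ell F_\ell+\tfrac2n\beta_\ell .
\]
Summing and using $\beta_1g_1\le1/n$ gives \eqref{eq:c1}.

Next, $\psi_{\ell+1}\le\psi_\ell-\one[\psi_\ell>0]+(K+1)F_\ell$ and $\gamma\psi_\ell\le\frac12\one[\psi_\ell>0]$. Hence
\[
\beta_{\ell+1}\psi_{\ell+1}-\beta_\ell\psi_\ell\le-\tfrac12\beta_\ell\one[\psi_\ell>0]+2(K+1)\beta_\ell F_\ell .
\]
Summing and using $\beta_1\psi_1\le T/n$ gives \eqref{eq:c2}.
\end{proof}

Lemma~\ref{lem:counter} follows one point through all the batches, although the point is played in only one of them. To use it, we need each batch to resemble the whole pool. This is where the learner's control of the order enters.

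Call a choice of all the $c_\ell$ and $u_{\ell,a}$ a \emph{transcript}. There are at most $e^{J(T+2)L}$ transcripts. Each one determines $\psi_\ell$, $g_\ell$ and $F_\ell$ on all of $S$ through \eqref{eq:update}, with no reference to the batches or the labels. Let $\cG$ consist of the functions
\[
g_\ell h,\qquad g_\ell hF_\ell,\qquad\one[\psi_\ell>0](1-h),\qquad F_\ell(1-h),\qquad|h-h'|,
\]
over all transcripts, all $\ell\le J$ and all $h,h'\in\cH$. These functions map $S$ to $[0,1]$. Put
\[
\Gamma=4\ln\bigl(2n^2J|\cG|\bigr)=O(s\log^4n),
\]
and write $\varphi(B)=\sum_{x\in B}\varphi(x)$.

\begin{lemma}\label{lem:batches}
Place each point of $S$ independently in batch $B_\ell$ with probability $\beta_\ell$. With probability at least $1-n^{-2}$, for all $\varphi\in\cG$ and all $\ell\le J$,
\begin{equation}\label{eq:balanced}
\varphi(B_\ell)\le2\beta_\ell\varphi(S)+\Gamma,\qquad\beta_\ell\varphi(S)\le2\varphi(B_\ell)+\Gamma .
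\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mart} with $\lambda=\Gamma/4$ and take a union bound.
\end{proof}

Since \eqref{eq:balanced} holds for all transcripts at once, it holds for whichever transcript the adversary brings about.

\subsubsection{The learner}
\begin{algorithm}[H]
\caption{\textsc{Flag-and-Eat}$(\cH,S)$}\label{alg:flag}
\begin{algorithmic}[1]
\State Draw $B_1,\dots,B_J$ as in Lemma~\ref{lem:batches}; set $\psi_1\equiv T$; pick any $c_1\in\cH$
\State Start one copy of \textsc{Hedge-and-Eat}$(\cH)$
\State \textbf{for} $\ell=1,\dots,J$:
\State \ind $A_{\ell,a}\gets\{x\in B_\ell\setminus c_\ell:\psi_\ell(x)=a\}$ for $a=0,\dots,T$ \Comment{the cells of the batch}
\State \ind Take $\pi_x$ from Lemma~\ref{lem:probe} on each cell, and $\pi_x=0$ on $B_\ell\cap c_\ell$
\State \ind \textbf{for} each $x\in B_\ell$, in a fixed order:
\State \ind\ind Toss $\xi_x\sim\Ber(\pi_x)$ and $\chi_x\sim\Ber(g_\ell(x))$ \Comment{probe, discard}
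\State \ind\ind \textbf{if} $\chi_x=1$ \textbf{then} $z_x\gets0$ \textbf{else} pass $x$ to \textsc{Hedge-and-Eat} to get $z_x$
\State \ind\ind Predict $\hat y_x=\max\{\xi_x,z_x\}$
\State \ind $u_{\ell,a}\gets\textsc{Cover}(A_{\ell,a})$ for $a=0,\dots,T$
\State \ind Compute $F_\ell$ and $\psi_{\ell+1}$ from \eqref{eq:update}
\State \ind $c_{\ell+1}\gets$ a concept with the fewest disagreements with $\hat y$ on $B_\ell$
\end{algorithmic}
\end{algorithm}

The concept $c_\ell$ is the learner's current guess at where the good apples are. Removing it from the cells leaves few good apples in them, so \textsc{Cover} flags few points.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a sequence $\varphi=(\varphi_\ell)$ of functions on $S$, write
\[
[\varphi]_B=\sum_\ell\varphi_\ell(B_\ell),\qquad[\varphi]_S=\sum_\ell\beta_\ell\varphi_\ell(S).
\]
Put $\Sigma=s\log^8n$. Then $J\Gamma$, $JTL$ and $\Lambda$ are all $O(\Sigma)$. Let $P=\sum_x\xi_x$ be the number of probes. There are $J(T+1)=O(\log^3n)$ cells, so $\sum_x\pi_x=O(\Sigma)$.

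Each cell is determined before its batch begins, so Lemma~\ref{lem:probe} applies to it conditionally on the history. Except with probability $O(n^{-2})\le1/n$, we therefore have \eqref{eq:balanced}, the estimate \eqref{eq:accurate} in every cell, the conclusion of Lemma~\ref{lem:hedge}, and the following bounds for all $h\in\cH$:
\begin{align}
P&=O(\Sigma),\label{eq:e1}\\
\sum_x\chi_xh(x)r_x&\le[ghr]_B+\tfrac15[gh]_B+5\Lambda,\label{eq:e2}\\
\sum_x(1-\chi_x)(1-h(x))&\le2[(1-g)(1-h)]_B+\Lambda.\label{eq:e3}
\end{align}
These three bounds follow from Lemma~\ref{lem:mart} with $\lambda=\Lambda$. For \eqref{eq:e2} we apply it to $\chi_xh(x)r_x/5$. The rest of the proof is deterministic.

Let $h$ be a best concept in hindsight. By \eqref{eq:regret},
\begin{equation}\label{eq:split}
M-k^*\le P+\underbrace{\sum_x\chi_xh(x)r_x}_{R_1}+\underbrace{\sum_{x\text{ passed}}\bigl(h(x)-z_x\bigr)r_x}_{R_2}.
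\end{equation}

\noindent\textbf{Bounding $R_1$.}
On the cell $A_{\ell,a}$, the function $g_\ell$ is constant and $F_\ell$ agrees with $u_{\ell,a}$. Multiply the second inequality of Lemma~\ref{lem:cover} by this constant and sum over the cells. On the remaining points $B_\ell\cap c_\ell$, use $y_x\le1=F_\ell(x)$. This gives
\[
[ghy]_B\le0.35\,[gh]_B+8\,[ghF]_B+O(\Sigma).
\]
We bound the middle term by passing to the pool with \eqref{eq:balanced}, summing \eqref{eq:c1} over $x\in h$, and passing back:
\[
[ghF]_B\le2[ghF]_S+J\Gamma\le\tfrac1{320}[gh]_S+O(\Sigma)\le\tfrac1{160}[gh]_B+O(\Sigma).
\]
Hence $[ghy]_B\le0.4[gh]_B+O(\Sigma)$. Since $r=2y-1$, this says that $[ghr]_B\le-\frac15[gh]_B+O(\Sigma)$. By \eqref{eq:e2}, $R_1\le O(\Sigma)$.

\medskip
\noindent\textbf{Bounding $R_2$.}
Let $M_\ell$ and $k_\ell$ be the numbers of mistakes of the learner and of $h$ in batch $\ell$. Let $\Delta_\ell=|(c_\ell\triangle h)\cap B_\ell|$. On $B_\ell$, the concept $h$ disagrees with $\hat y$ at most $M_\ell+k_\ell$ times. By the choice of $c_{\ell+1}$,
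\[
|(c_{\ell+1}\triangle h)\cap B_\ell|\le2(M_\ell+k_\ell).
\]
Using \eqref{eq:balanced} twice and $\beta_{\ell+1}\le2\beta_\ell$, we get $\Delta_{\ell+1}\le16(M_\ell+k_\ell)+5\Gamma$. Also $\Delta_1\le2\beta_1n+\Gamma\le2+\Gamma$. Thus $\sum_\ell\Delta_\ell=O(M+k^*+\Sigma)$.

The cells of batch $\ell$ lie outside $c_\ell$, so together they contain at most $\Delta_\ell+k_\ell$ good apples. The first inequality of Lemma~\ref{lem:cover} gives $|(F_\ell\setminus h)\cap B_\ell|\le\Delta_\ell+8(\Delta_\ell+k_\ell)$. Therefore
\[
[F(1-h)]_B=O(M+k^*+\Sigma).
\]
Now use $1-g_\ell\le\one[\psi_\ell>0]$, pass to the pool, sum \eqref{eq:c2} over $x\notin h$, and pass back:
\begin{align*}
[(1-g)(1-h)]_B&\le2\bigl[\one[\psi>0](1-h)\bigr]_S+J\Gamma\\
&\le8(K+1)[F(1-h)]_S+O(\Sigma)\\
&\le16(K+1)[F(1-h)]_B+O(\Sigma)=O(M+k^*+\Sigma).
\end{align*}
By \eqref{eq:e3}, only $O(M+k^*+\Sigma)$ points outside $h$ are passed. A point inside $h$ with $z_x=0$ is a mistake of $h$, a mistake of the learner, or a probe. So $N_0=O(M+k^*+\Sigma)$, and Lemma~\ref{lem:hedge} gives
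\[
R_2\le O\bigl(\Sigma+\sqrt{\Lambda(M+k^*)}\bigr).
\]

\noindent\textbf{Total regret.}
We may assume that $R=M-k^*$ is positive. By \eqref{eq:split} and \eqref{eq:e1},
\[
R\le O\bigl(\Sigma+\sqrt{\Lambda k^*}+\sqrt{\Lambda R}\bigr).
\]
Solving for $R$ gives $R=O(\Sigma+\sqrt{\Lambda k^*})$, as claimed.
\end{proof}

\subsection{Lower Bounds}
Each of the two terms is forced by a familiar instance. The first is the block construction of \citet{devale2026}. The second uses random labels on a shattered set and applies even with full information.

\begin{lemma}\label{lem:lower}
If $m\le s$ is a positive integer with $m^2\le n$, then $R(\cH,n,k)\ge m/2$ for every $k\ge0$. If $d\le k\le n$, then $R(\cH,n,k)\ge\sqrt{dk}/4$.
\end{lemma}
\begin{proof}
Take $m$ copies of each point of a star of size $m$. Let $\rho_i$ be the probability that the learner eats some copy of $x_i$ when the center supplies the labels. If all $\rho_i\ge1/2$, its expected regret against the center is at least $m/2$. Otherwise pick $i$ with $\rho_i<1/2$ and let the witness $h_i$ supply the labels. The feedback is unchanged until a copy of $x_i$ is eaten. So with probability more than $1/2$, the learner misses all $m$ copies.

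For the second bound, take $m=\lfloor k/d\rfloor\ge k/(2d)$ copies of each of $d$ shattered points, with independent uniform labels. This adversary is $k$-bounded. The learner makes $dm/2$ mistakes in expectation. The best concept follows the majority on each point. A sum of $m$ random signs has expected absolute value at least $\sqrt{m/2}$, by Khintchine's inequality. The expected regret is therefore at least $\frac d2\sqrt{m/2}\ge\sqrt{dk}/4$.
\end{proof}

\subsection{Concluding the additivity result}
\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We take the cases in turn.
\begin{itemize}
\item If $d=\infty$, uniform labels on $n$ shattered points are realizable and force $n/2$ mistakes in expectation.
\item If $d<\infty$ and $s=\infty$, Lemma~\ref{lem:lower} gives the lower bound $\lfloor\sqrt n\rfloor/2$. Passing every point to \textsc{Hedge-and-Eat} gives regret $O(\Lambda+\sqrt{\Lambda n})$, since Lemma~\ref{lem:hedge} does not involve $s$.
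\item If $s<\infty$, Theorem~\ref{thm:main} gives the upper bound, because its failure event contributes at most $1$ to the expectation. Lemma~\ref{lem:lower} gives the lower bounds $s/2$ and $\sqrt{dk}/4$. When $k<d$, the second follows from the first. Their maximum is at least $(s+\sqrt{dk})/6$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
\textnormal{\textsc{Flag-and-Eat}} never enumerates the union closure. Given $s$ and the list of traces of $\cH$ on the pool, it runs in time polynomial in $n$ and the length of that list.
\end{remark}

\section{Deterministic learners}
In the realizable setting, the upper bounds of \citet{devale2026} show that randomization changes the rates by at most logarithmic factors. With noise this is no longer true. Our upper bound repeats a variant of their algorithm \textsc{Union-and-Eat}, and it uses the following result.

\begin{proposition}[\citealp{gilmer2022}]\label{prop:gilmer}
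If a finite union-closed family has a nonempty member, then some point lies in at least a $0.01$ fraction of its members.
\end{proposition}

\begin{theorem}\label{thm:det}
If $s<\infty$ and $n\ge s(s+1)(k+1)$, then
\[
s(k+1)\le R_{\det}(\cH,n,k)\le100(k+1)(s+1)\ln(n+1).
\]
\end{theorem}
\begin{proof}
For the lower bound, take $b=(s+1)(k+1)$ copies of each point of a star of size $s$, and run the learner on all-zero labels. If it eats more than $k$ copies of every point, its regret is at least $s(k+1)$. Otherwise it eats at most $k$ copies of some $x_i$. Change the labels of the uneaten copies of $x_i$ to $1$. The learner's run is unchanged, and it now errs on all $b$ copies of $x_i$. The witness $h_i$ errs at most $k$ times. The regret is at least $b-k\ge s(k+1)$.

For the upper bound, make $k+1$ passes. At the start of a pass, let $\cV$ be the family of traces of $\cU$ on the uneaten points. While $\cV$ has a nonempty member, eat a point given by Proposition~\ref{prop:gilmer}. If its label is $0$, delete the members that contain it. In either case, restrict $\cV$ to the points that remain uneaten.

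The family $\cV$ stays union-closed and always contains $\emptyset$. It never grows, and each zero multiplies its size by at most $0.99$. So a pass eats at most $100L$ zeros. When the pass ends, every concept that contains an uneaten point also contains a zero eaten during that pass. After $k+1$ passes, a concept with at most $k$ mistakes therefore contains no uneaten point. The learner predicts $0$ on the rest of the pool, and its regret is at most the number of zeros it ate.
\end{proof}

\section{A class where the costs do not add online}
We now turn to the classical \emph{online} model, in which the adversary presents $n$ points one at a time and the learner does not see them in advance. The analogue of our result would bound the regret by the realizable apple-tasting mistake bound, over unlimited horizons, plus the full-information regret. This analogue is false.

\begin{theorem}\label{thm:online}
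Let $a$ be a sufficiently large multiple of $10$, and put $n=a^{10}/100$ and $k=a^8/50$. There is a finite class $\cH$ with the following properties.
\begin{enumerate}
\item[(i)] Some online apple-tasting learner makes $\widetilde O(a^6)$ mistakes on every realizable sequence, of any length.
\item[(ii)] Some online full-information learner has regret $\widetilde O(a^6)$ against $k$-bounded adversaries.
\item[(iii)] The self-directed regret is $R(\cH,n,k)=\widetilde O(a^6)$.
\item[(iv)] Every randomized online apple-tasting learner has expected regret $\Omega(a^7)$ over $n$ rounds against some $k$-bounded adversary.
\end{enumerate}
\end{theorem}

The adversary will walk down a tree. At each node it presents $a$ groups of points. One group carries a codeword, and the others carry noise that looks like a codeword until many of its points have been eaten. The learner is shown which group mattered only when it is too late. To keep the realizable problem easy, each path also carries a sparse random set of points. A moderate number of trusted zeros then rules out almost every path.

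A \emph{chain} for a family of sets is a sequence of points in which each point has a \emph{witness}: a member of the family that contains it and contains no earlier point of the sequence.

\begin{lemma}\label{lem:random}
Form $m\ge2$ independent random subsets of an $N$-element set, including each point with probability $\theta$. Let $t=\lceil2\theta^{-1}\ln m\rceil$ and $b=\lceil4\theta^{-1}\ln N\rceil$. With probability at least $1-1/N$, every set of $t$ points is disjoint from fewer than $b$ of the subsets. In that case every chain has length at most $t+b$.
\end{lemma}
\begin{proof}
The failure probability is at most $N^tm^be^{-\theta tb}\le N^te^{-\theta tb/2}\le N^{-t}$. In a chain, the points are distinct. The witnesses of the points after the first $t$ are also distinct, and they all avoid those $t$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Put $D=Q=a^3$, $w=a^4/100$ and $N=a^2w$. Then $n=DaN$.

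\medskip
\noindent\textbf{The code.}
Let $\cC$ be a list of $a^{6a}$ independent random subsets of $[N]$, each of density $a^{-2}$. Call a labeling of at most $Q$ points \emph{light} if it has at most $2a$ ones. Its \emph{null probability} is its probability under independent $\Ber(a^{-2})$ labels. For large $a$ we can fix $\cC$ so that:
\begin{itemize}
\item[(C1)] every codeword has size between $0.9w$ and $1.1w$;
\item[(C2)] every chain for $\cC$ has length $O(a^3\log a)$;
\item[(C3)] for every light labeling, the fraction of codewords that agree with it is at least $0.99$ times its null probability.
\end{itemize}
Here (C1) follows from a Chernoff bound and (C2) from Lemma~\ref{lem:random}. For (C3), a light labeling has null probability at least $a^{-4a}e^{-2a}\ge a^{-5a}$, so the expected number of agreeing codewords is at least $a^a$. The condition fails for that labeling with probability $\exp(-\Omega(a^a))$, and there are at most $(2N+1)^Q$ labelings.

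\medskip
\noindent\textbf{The sets carried by the paths.}
A \emph{position} is an element of $\{0,\dots,D-1\}\times[a]\times[N]$. For each $\sigma\in[a]^D$, let $Z_\sigma$ be an independent random set of positions of density $1/(10a^3)$. Its expected size is $Dw/10$. By a Chernoff bound and Lemma~\ref{lem:random}, we can fix these sets so that:
\begin{itemize}
\item[(Z1)] $|Z_\sigma|\le0.2Dw$ for every $\sigma$;
\item[(Z2)] for some $t=O(a^6\log a)$ and $b=O(a^3\log a)$, any $t$ positions are avoided by $Z_\sigma$ for fewer than $b$ paths $\sigma$.
\end{itemize}

\noindent\textbf{The class.}
The points are the triples $(v,i,x)$, where the \emph{node} $v$ is a word over $[a]$ of length less than $D$, $i\in[a]$, and $x\in[N]$. The position of this point is $(|v|,i,x)$, and the pair $(v,i)$ is its \emph{group}. For $\sigma\in[a]^D$ and $c=(c_1,\dots,c_D)\in\cC^D$, the concept $h_{\sigma,c}$ contains $(v,i,x)$ if at least one of the following holds:
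\begin{enumerate}
\item[(1)] $v$ is not a prefix of $\sigma$;
\item[(2)] $(|v|,i,x)\in Z_\sigma$;
\item[(3)] $vi$ is a prefix of $\sigma$ and $x\in c_{|v|+1}$.
\end{enumerate}
We have $\ln|\cH|=O(a^4\log a)$. Exponential weights has regret $O(\sqrt{k\ln|\cH|}+\ln|\cH|)$ with full information \citep{cesabianchi2006}, which proves (ii).

\medskip
\noindent\textbf{Chains are short.}
Take a chain for $\cH$ and drop its last point. The last witness contains none of the remaining points. So their nodes are all prefixes of one path $\sigma^\circ$, and their positions are distinct. Set aside the first $t$ points. By (Z2), the witnesses of all later points use paths from a set $\Pi$ of size less than $b$. We count these later points by the condition that puts them in their witness $h_{\sigma,c}$.
\begin{itemize}
\item Under (1), all earlier nodes are prefixes of $\sigma$ and the new node is not. The new node is then deeper than all earlier ones. This happens at most $D$ times.
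\item Under (2), no later witness can use the path $\sigma$. This happens at most $b$ times.
\item Under (3), $vi$ is either a prefix of $\sigma^\circ$ or the place where some path of $\Pi$ leaves $\sigma^\circ$. At most $D+b$ groups are of this kind. The points counted in one group form a chain for $\cC$.
\end{itemize}
By (C2), the chain has length at most $1+t+(D+b)\cdot O(a^3\log a)=O(a^6\log^2a)$.

Consider the learner that eats a point whenever some concept contains it and contains none of the zeros seen so far. On a realizable sequence it misses no good apple, and its mistakes form a chain. This proves (i). A star is a chain and $d\le\log_2|\cH|$, so (iii) follows from Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{The adversary.}
Draw $\sigma$ and $c$ uniformly at random. In stage $j=1,\dots,D$, let $v=\sigma_1\cdots\sigma_{j-1}$, and present the groups $(v,1),\dots,(v,a)$ one after another. Group $\sigma_j$ is labeled by the codeword $c_j$. All other points receive independent $\Ber(a^{-2})$ labels. By (C1) and (Z1), the total gain $\sum_xh_{\sigma,c}(x)r_x$ is at least $0.7Dw$.

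We claim that the learner's expected gain in each stage is at most $0.2w$. Condition on the earlier stages. The index $I=\sigma_j$ and the codeword $c_j$ are still uniform and independent. In the \emph{null} experiment, all $a$ groups of the stage receive independent $\Ber(a^{-2})$ labels. Let $\rho_i$ be the probability in that experiment that the learner eats at least $Q$ points of group $i$.

Now fix $I$. Each point eaten outside group $I$ has expected gain $2a^{-2}-1\le-1/2$. Before group $I$, the play is distributed as in the null experiment. So the expected gain is at most $-\rho_iQ/2$ in each group $i<I$, and at most $0$ in each group $i>I$.

In group $I$, fix the learner's coins and the earlier history, and stop the learner once it has eaten $Q$ points of the group. This defines a decision tree whose leaves are labelings of at most $Q$ points. Under null labels the expected number of ones seen is at most $a$, and by a Chernoff bound the leaf is light with probability at least $0.99$. By (C3), the laws of the leaf under null labels and under a random codeword are within total variation distance $0.02$. So the learner eats at least $Q$ points of group $I$ with probability at most $\rho_I+0.02$. Its gain in the group is at most $1.1w$ in that case, and at most $Q$ otherwise.

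Averaging over $I$, the expected gain in the stage is at most
\[
Q+0.022w+\frac1a\sum_{i=1}^a\rho_i\Bigl(1.1w-\frac{(a-i)Q}2\Bigr).
\]
For $i\le0.9a$ we have $(a-i)Q/2\ge5w$, so those terms are not positive. The other terms contribute at most $0.11w$. The total is at most $Q+0.132w\le0.2w$ for large $a$, which proves the claim.

By \eqref{eq:regret}, the expected regret is at least $0.5Dw=a^7/200$. The concept $h_{\sigma,c}$ errs only at positions of $Z_\sigma$ and at the random ones, whose expected number is at most $Daw=k/2$. So $k^*\le k$ except with probability $\exp(-\Omega(a^8))$. Conditioning the sequence on $k^*\le k$ gives a $k$-bounded adversary and changes the expected regret by $o(1)$. This proves (iv).
\end{proof}

\section{AI Disclosure}
The arguments and the text of this paper were produced by Claude, an AI system. Ideas taken from earlier work are credited where they are used.

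\section{Conclusion and Future Work}
We showed that on large pools the regret of self-directed apple tasting is $\widetilde\Theta(s+\sqrt{dk})$ for every class with finite $\emptyset$-centered star number. The cost of exploration is paid once, whatever the amount of noise. This requires both randomization and self-direction.

Our bounds are tight only up to logarithmic factors, and we have not tried to optimize the exponent $8$. In particular, at $k=0$ they do not distinguish the two fastest regimes of \citet{devale2026}. Can the regret be reduced to $O(s\log n+\sqrt{dk\log n})$? In the online model, Theorem~\ref{thm:online} shows that the regret can be about the $7/6$ power of the sum of the two costs. What is the largest possible exponent, and is there a combinatorial dimension that measures this interaction?

\end{document}
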